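\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\inn}[2]{\langle #1,#2\rangle}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}

\title{Catching Gamers Has a Computational Price:\\ Limits on Audit Allocation in Strategic Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A firm that audits the features of a classifier gains in two ways: some agents stop gaming, and some of the others are caught. Ebrahimi and Franceschetti showed that, for a fixed classifier, linear costs and finitely many agent types, an optimal audit can be found in polynomial time if inspection is paid for per unit and only the first gain is counted. They left open the problem in which caught gamers count as well. We show that it is NP-hard, already when each type has its own set of at most two gaming routes, and we study how well the firm's loss (inspection cost plus undetected gaming) can be approximated. The answer depends on the number of routes and on $R=1+\text{benefit}/\text{fine}$. Ignoring caught gamers costs a factor of at most $R$, and with no bound on the number of routes it is NP-hard to achieve $R-\varepsilon$, so their algorithm has the best possible ratio. With at most $k\ge3$ routes per type, the best ratio attainable in polynomial time for fixed $k$ and $R$ is $\exp\big((1+o(1))\sqrt{2\ln(k-1)\ln R}\big)$ as $R\to\infty$. With two routes it lies between $\Omega(\log R/(\log\log R)^2)$ and $O(\log R/\log\log R)$. The last two lower bounds assume the Unique Games Conjecture and $\mathrm{P}\ne\mathrm{NP}$. The hardness comes from populations in which the firm must keep heavily audited channels just profitable enough to draw gamers away from lightly audited ones.
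\end{abstract}

\section{Introduction}\label{sec:intro}
People who are scored by a classifier can often misreport the features it reads \cite{hardt}, and institutions respond by checking some of the reports. Ebrahimi and Franceschetti \cite{EF} model this response as an \emph{audit profile}, which gives each fakeable feature, or channel, its own detection rate. Suppose a lender can check income cheaply but can check assets only at great expense. If income is checked so often that nobody inflates it, dishonest applicants inflate their assets and pass. If it is checked a little less often, they keep inflating income and many of them are caught. A lender who cares about correct decisions prefers the second policy, although neither policy deters anyone.

The computational results of \cite{EF} largely set this effect aside. Under their \emph{deterrence objective}, which credits only agents who stop gaming, allocation is NP-hard with a cap on inspection and polynomial with a per-unit inspection cost. Under their \emph{outcome objective}, which also credits caught gamers, they give an algorithm exponential in the number of channels and leave the complexity of both versions open. We ask how much of their tractability result survives once catches count.

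\textit{Paper overview and contributions.}
We work in their finite-type model, with a fixed classifier, linear costs, and a set of profitable channels (\emph{routes}) for each type. We first settle both open questions: for every fixed positive credit for a catch and every fixed fine, both versions are NP-hard with two routes per type (Theorem~\ref{thm:exact}). With three routes and a per-unit cost, it is NP-hard even to decide whether any audit is better than none (Corollary~\ref{cor:net}).

We therefore measure a profile in the per-unit version by its \emph{loss}, the inspection cost plus the value lost to undetected gaming. Let $R$ be one plus the ratio of the benefit of acceptance to the fine. Table~\ref{tab:main} shows how well the loss can be approximated. Its last row says that the algorithm of \cite{EF}, which never looks at catches, has the best worst-case ratio of any polynomial-time algorithm unless $\mathrm{P}=\mathrm{NP}$. The middle rows show that far better ratios are possible when routes are few, and that the limit changes in kind between two routes and three.

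\begin{table}[ht]
\centering\small
\caption{Approximating the loss for fixed $R$ and $k$, with asymptotics as $R\to\infty$. ``UG'' marks hardness under the Unique Games Conjecture, and ``NP'' marks unconditional NP-hardness.}\label{tab:main}
\begin{tabular}{llll}
\toprule
Routes & Polynomial-time ratio & Hard ratio & Results\\
\midrule
$1$ & exact & & Prop.~\ref{prop:base}\\
$2$ & $O(\log R/\log\log R)$ & $\Omega(\log R/(\log\log R)^2)$ (UG) & Thms.~\ref{thm:alg}, \ref{thm:two}\\
$k\ge3$ & $e^{(1+o(1))\sqrt{2\ln(k-1)\ln R}}$ & $e^{(1-o(1))\sqrt{2\ln(k-1)\ln R}}$ (UG) & Thms.~\ref{thm:alg}, \ref{thm:k}\\
 & & $e^{\Omega(\sqrt{\ln R})}$ (NP) & \\
any number & $R$ & $R-\varepsilon$ (NP) & Prop.~\ref{prop:base}, Thm.~\ref{thm:many}\\
\bottomrule
\end{tabular}
\end{table}

\textit{A key takeaway.}
Once catches count, a channel can serve as a decoy. Leaving it profitable attracts other gamers too, and they may need a still more heavily audited decoy of their own. The fine limits the length of such chains, because nobody games at a detection rate that makes gaming unprofitable. The number of routes limits the difficulty of each link. The bounds in Table~\ref{tab:main} come from balancing these two limits.

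\textit{Summary of contributions.}
(i) We prove that audit allocation under the outcome objective is NP-hard. (ii) We prove that the ratio $R$ of the deterrence algorithm is optimal unless $\mathrm{P}=\mathrm{NP}$. (iii) For a bounded number of routes we give a rounding algorithm, and examples showing that it is near-optimal under the Unique Games Conjecture.

Sections~\ref{sec:related} and~\ref{sec:model} give the background and the model, Sections~\ref{sec:exact}--\ref{sec:lower} contain the results, and Section~\ref{sec:disc} lists what remains open. Three proofs are completed in the appendices.

\section{Related work}\label{sec:related}
\textit{Audits in strategic classification.}
The closest work is \cite{EF}. Its Proposition~6.4 proves hardness under a cap when the credit for a catch is at most the inverse of twice the total value of the population. Its Proposition~6.5 solves the per-unit deterrence problem by supermodularity, and the proof notes that supermodularity fails for the outcome objective because a gamer can move to a less audited channel. Our constructions build on that observation. Other models audit agents or reports \cite{est21,est23} or study audit games \cite{blocki}. Among recent papers, Das, Yu and Zhang \cite{das} give efficient algorithms when types are ordered and payments and penalties depend on the report, and Chou and Yang \cite{chou} minimize the largest gain of an agent when evidence is shared. Neither treats the problem studied here.

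\textit{Pricing and covering.}
Our normal form is a minimization counterpart of unit-demand envy-free pricing, whose hardness is well studied \cite{envy,briest,cln}. The reduction in Theorem~\ref{thm:many} adapts the standard one from Label Cover to red-blue set cover and minimum monotone satisfying assignment \cite{carr,abmp,ds}. Rounding with growing thresholds appears in Zwick's algorithm for almost satisfiable Horn formulas \cite{zwick}, whose limits were found by Guruswami and Zhou \cite{gz}. Our thresholds are tuned to a different trade-off, in which a gamer who switches routes costs only the ratio of two escape probabilities.

\textit{Integrality gaps and hardness.}
We use Raghavendra's theorem \cite{rag} to turn examples into hardness under Khot's Unique Games Conjecture \cite{khot}. We call such results \emph{UG-hardness}. A proof of the conjecture was recently announced \cite{openai}; granting it, all our UG-hardness results are NP-hardness results. Our two-route example borrows the idea of steps at all scales from work on maximum acyclic subgraph \cite{cmm,gmr}. Deleting difference constraints is also known to be UG-hard to approximate within any constant in project scheduling \cite{svensson}. We need a gap nearly linear in the depth together with polynomially bounded weights, and we construct one directly.

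\section{Model}\label{sec:model}
\textit{Agents and routes.}
As in \cite[Section~6]{EF}, the classifier is fixed, costs are linear, and honest improvement is individually rational. There are $m$ channels and $N$ types. Acceptance is worth $u_+>0$, being caught is worth $u_-\le0$, and $\Delta=u_+-u_-$. Type $t$ has a value $a_t>0$ to the firm and a nonempty set $J_t$ of routes. Faking on $j\in J_t$ instead of improving saves the rent $D_{j,t}\in(0,u_+)$. Given audit rates $p\in[0,1]^m$, the type is deterred if $p_j\Delta\ge D_{j,t}$ for all $j\in J_t$. Otherwise it games on a route $j(t)$ that maximizes $D_{j,t}-p_j\Delta$, with ties broken in the firm's favor. An instance has \emph{$k$ routes} if $|J_t|\le k$ for every $t$.

\textit{The firm's objective.}
A catch earns credit $\lambda\in(0,1]$, so the firm's value is
\[
V_\lambda(p)=\sum_{t\text{ deterred}}a_t+\lambda\sum_{t\text{ games}}a_tp_{j(t)} .
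\]
The outcome objective is $\lambda=1$. Given inspection costs $\kappa_j\ge0$, the problem \textsc{Audit}$_\lambda$ maximizes $V_\lambda$ subject to $\kappa\cdot p\le B$, and \textsc{Audit}$^{\rm cost}_\lambda$ maximizes the net value $V_\lambda-\kappa\cdot p$. Equivalently, the latter minimizes the \emph{loss} $\Loss=\sum_ta_t-V_\lambda+\kappa\cdot p$. All data are rational, and $\lambda,u_+,u_-$ are fixed constants. They enter only through
\[
R:=\frac1{1-\lambda u_+/\Delta}\in(1,\infty],\qquad\text{which equals } 1+\frac{u_+}{|u_-|}\text{ when }\lambda=1 .
\]
We take $R$ finite unless we say otherwise.

\textit{Normal form.}
Put $z_j=1-\lambda p_j$; for $\lambda=1$ this is the probability of escaping detection. Define the \emph{break-even level} $c_{j,t}=1-\lambda D_{j,t}/\Delta\in(1/R,1)$, and rename $\kappa_j/\lambda$ as $\kappa_j$. The \emph{gain} $z_j-c_{j,t}$ is proportional to $D_{j,t}-p_j\Delta$, and we call a route \emph{open} if its gain is positive. Raising a level $z_j<1/R$ to $1/R$ changes no behavior and does not increase the cost. So the firm chooses $z\in[1/R,1]^m$, and
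\begin{equation}\label{eq:loss}
\Loss(z)=\sum_j\kappa_j(1-z_j)+\sum_ta_t\ell_t(z),
\end{equation}
where $\ell_t(z)=0$ if $t$ has no open route, and otherwise $\ell_t(z)$ is the least $z_j$ among its routes of largest gain. The loss is lower semicontinuous, and we write $\OPT$ for its minimum. We often use that $\ell_t(z)\le z_j$ whenever $j$ has the largest gain, and that a type gaming on $j$ has $\ell_t(z)>c_{j,t}$.

Conversely, every instance of \eqref{eq:loss} with break-even levels in $(1/R,1)$ arises in the model of \cite{EF}. Take unit weights and score deficits, honest price $u_+$, and gaming costs $u_+-\Delta(1-c_{j,t})/\lambda>0$. Our examples set many $\kappa_j$ to zero. Replacing these by small positive numbers changes every loss by an arbitrarily small amount.

\begin{example}[A decoy]\label{ex:decoy}
Let $\lambda=1$, $u_+=1$ and $u_-=-1/4$, so that $R=5$. A single type of value $1$ can fake assets, with break-even level $0.9$ and inspection cost $20$, or income, with break-even level $0.3$ and no inspection cost. Deterrence costs $2$ and is not worthwhile, so assets go unaudited and offer gain $0.1$. Auditing income at rate $0.7$ closes that route; the agent fakes assets and the loss is $1$. At rate $0.6$, income also offers gain $0.1$; the agent fakes income and the loss is $0.4$.
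\end{example}

\section{Computational complexity of exact allocation}\label{sec:exact}
Under the deterrence objective the firm cares only about which routes are open. In Example~\ref{ex:decoy} it also cares which of two gains is larger, and such comparisons can encode an ordering problem.

\begin{theorem}[Any catch credit makes allocation hard]\label{thm:exact}
For every fixed $\lambda\in(0,1]$, $u_+>0$ and $u_-\le0$, both \textsc{Audit}$_\lambda$ and \textsc{Audit}$^{\rm cost}_\lambda$ are NP-hard with two routes.
\end{theorem}
\begin{proof}[Proof sketch]
We reduce from minimum feedback arc set. Each vertex has a lightly audited and a heavily audited channel, whose levels both encode its position in an ordering. Each arc is a type, which picks the heavily audited channel when the arc points forward. Appendix~\ref{app:exact} gives the full proof. It builds an instance and a number $\tau>0$ such that deciding between $\OPT\le\tau-\frac14$ and $\OPT\ge\tau+\frac14$ is NP-hard.
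\end{proof}

\begin{corollary}[Net value cannot be approximated]\label{cor:net}
For the same fixed parameters and three routes, it is NP-hard to decide whether the optimal net value in \textsc{Audit}$^{\rm cost}_\lambda$ is positive.
\end{corollary}
\begin{proof}
Take the instance and $\tau$ above, and let $c_*$ be its least break-even level. Add a channel $*$ with break-even level $c_*$ to the routes of every type, and add a type of value $\tau/c_*$ whose only route is $*$. Let $W\ge\tau/c_*$ be the new total value, and set $\kappa_*=(W-\tau)/(1-c_*)\ge W$.

If $z_*>c_*$, every type games on a route whose gain is at least $z_*-c_*$, and whose level is therefore at least $z_*$. The net value is then at most $(W-\kappa_*)(1-z_*)\le0$. If $z_*\le c_*$, the net value is at most $\tau-\Loss(z)$, where $\Loss$ is the original loss, with equality at $z_*=c_*$. Not auditing has net value $0$, so the optimum is $\max\{0,\tau-\OPT\}$.
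\end{proof}

Thus the net value has no finite approximation ratio unless $\mathrm{P}=\mathrm{NP}$. The loss has the same optimal profiles and is a sum of nonnegative terms, and we turn to it next.

\section{Approximation with many routes}\label{sec:many}

\begin{proposition}[Ignoring catches]\label{prop:base}
The polynomial-time algorithm of \cite[Proposition~6.5]{EF} for the deterrence objective returns a profile of loss at most $R\cdot\OPT$. With one route, $\OPT$ can be computed exactly in polynomial time.
\end{proposition}
\begin{proof}
That algorithm minimizes the function $\Loss^0$ obtained from \eqref{eq:loss} by replacing $\ell_t$ with $\indic\{\ell_t>0\}$. A positive $\ell_t$ lies in $(1/R,1]$, so $\Loss\le\Loss^0\le R\Loss$. With one route the loss separates over channels. On each channel it is piecewise linear and jumps upward just after each break-even level, so it is minimized at such a level or at $1$.
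\end{proof}

This guarantee uses nothing about where gamers go. Even so, it cannot be improved.

\begin{theorem}[The ratio $R$ is optimal]\label{thm:many}
For every $R>1$ and $\varepsilon>0$ there is a $k$ such that approximating $\OPT$ within $R-\varepsilon$ is NP-hard with $k$ routes.
\end{theorem}
\begin{proof}
A Label Cover instance is a bipartite graph $(U,V,E)$ with an alphabet $\Sigma$ and maps $\pi_e:\Sigma\to\Sigma$. A labeling satisfies $e=(u,v)$ if $\pi_e$ maps the label of $u$ to that of $v$. For every $\delta>0$, it is NP-hard to distinguish satisfiable instances from those in which at most a $\delta$ fraction of the edges can be satisfied, with $|\Sigma|$ and all degrees bounded in terms of $\delta$ \cite{almss,raz,feige}.

Fix a small rational $\eta>0$, and put $\gamma=1/R+\eta$, $M=R/\eta^2$ and $\delta=\eta/M^2$. There is a channel $o$ with break-even level $1-\eta$ and inspection cost $1/\eta$. For each $e\in E$ and $\sigma\in\Sigma$ there is a \emph{decoy} $(e,\sigma)$ with break-even level $\gamma$ and no inspection cost. There are two kinds of types.
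\begin{itemize}
\item Each edge $e$ is a type of value $1/|E|$, whose routes are $o$ and all decoys $(e,\sigma)$.
\item Each vertex $w$ and label $\sigma$ form a type of value $\eta\deg(w)/|E|$. Its routes are the decoys $(e,\sigma')$ with $e\ni w$ and either $w\in U$, $\sigma'=\sigma$, or $w\in V$, $\pi_e(\sigma')=\sigma$. We omit it if there are none.
\end{itemize}
The number of routes is bounded in terms of $\delta$.

Suppose that a labeling satisfies every edge. Set $z_o=1$. For each $e=(u,v)$, set the decoy given by the label of $u$ to level $\gamma+\eta$, and set all other decoys to $\gamma$. Every edge type has a decoy of largest gain, and a type $(w,\sigma)$ games only if $\sigma$ is the label of $w$. Hence $\OPT\le(1+2\eta)(1/R+2\eta)$.

Suppose instead that at most a $\delta$ fraction of the edges can be satisfied, and let $\Loss(z)<1$. Then $o$ is open, since closing it costs at least $1$. Let $S_w$ be the set of labels $\sigma$ for which $(w,\sigma)$ games. Each such type loses at least $1/R$ of its value, so the average of $|S_u|+|S_v|$ over edges is at most $R/\eta$. This sum therefore exceeds $M$ on at most an $\eta$ fraction of the edges.

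If a decoy $(e,\sigma)$ is open, then $\sigma\in S_u$ and $\pi_e(\sigma)\in S_v$. Label each vertex by a uniformly random element of $S_w$, when this set is nonempty. An edge with an open decoy and $|S_u|+|S_v|\le M$ is satisfied with probability at least $1/M^2$, so such edges form a fraction at most $\delta M^2=\eta$. At least a $1-2\eta$ fraction of the edge types thus game on $o$, and $\Loss(z)\ge(1-2\eta)(1-\eta)$. The ratio of the two bounds tends to $R$ as $\eta\to0$.
\end{proof}

Intuitively, the firm can catch nearly as many gamers as the fine allows, but only if it finds a set of decoys that serves every edge type and tempts few other types. Finding that set amounts to finding a good labeling.

\section{Approximation with few routes}\label{sec:few}
The value of $k$ in Theorem~\ref{thm:many} grows with $R$. For fixed $k$, much smaller ratios are attainable.

\begin{theorem}[Quantile rounding]\label{thm:alg}
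For fixed $R$ and $k$, a polynomial-time algorithm approximates the minimum loss with $k$ routes. As $R\to\infty$, its ratio is
\[
O\Big(\frac{\log R}{\log\log R}\Big)\ \text{ for }k=2,\qquad
O\big(k\sqrt{\log R}\big)\,e^{\sqrt{2\ln(k-1)\ln R}}\ \text{ for }k\ge3 .
\]
Its running time is $(Nk)^{O(k\log 2R)}$ times a polynomial in the input length.
\end{theorem}

We first reduce to finitely many levels. Let $h=\lfloor\log_2R\rfloor$. Consider the numbers obtained by starting from a break-even level, or from $2^{-i}$ with $0\le i\le h$, and adding at most $h$ differences $c_{j,t}-c_{j',t}$. Let $\Gamma$ be the set of those that lie in $[1/R,1]$. Then $|\Gamma|\le(h+1+Nk)(Nk^2)^h$.

\begin{lemma}[Finitely many levels]\label{lem:levels}
Some profile in $\Gamma^m$ has loss at most $2\,\OPT$.
\end{lemma}
\begin{proof}
Let $z$ be optimal, and sort the channels into the $h+1$ bands $(2^{-i-1},2^{-i}]$ according to $z_j$. Working from the lowest band upward, let $z'_j$ be the minimum of the following numbers:
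\begin{itemize}
\item the top of the band of $j$;
\item $c_{j,t}$, for each type $t$ with $j\in J_t$ that is deterred at $z$;
\item $z'_{j'}+c_{j,t}-c_{j',t}$, for each type $t$ with $j\in J_t$ that games at $z$ on a route $j'$ in a lower band.
\end{itemize}
By induction each of these is at least $z_j$. Hence $z'\ge z$, every channel stays in its band, and $z'\in\Gamma^m$. The inspection cost does not rise, and deterred types stay deterred. If $t$ games on $j'$ at $z$, then at $z'$ no route in a higher band has a larger gain than $j'$. So $\ell_t(z')$ is at most the top of the band of $j'$, which is less than $2z_{j'}$.
\end{proof}

Now solve the following linear program. Choose a distribution on $\Gamma$ for a random level $Z_j$ of each channel, and for each type a distribution on $\Gamma^{J_t}$ with these marginals. Minimize $\sum_j\kappa_j\E[1-Z_j]+\sum_ta_t\E\,\ell_t(Z)$. By Lemma~\ref{lem:levels}, the optimal value $\mathrm{LP}$ is at most $2\,\OPT$.

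\begin{lemma}[Rounding]\label{lem:round}
Let $Q:[1/R,1]\to(0,\infty)$ be nondecreasing. Suppose that for each $x\in[1/R,1]$ there is an $s\in[1/R,x]$ such that
\begin{equation}\label{eq:Q}
s\,Q(x)-(k-1)(s-b)\,Q(b)\ \ge\ x\qquad\text{for all }b\in[1/R,s].
\end{equation}
Put $A=1+Q(1)$ and $\hat z_j=\max\{b\in\Gamma:\Pr(Z_j\ge b)\ge Q(b)/A\}$. Then $\Loss(\hat z)\le A\cdot\mathrm{LP}$.
\end{lemma}
\begin{proof}
The least element of $\Gamma$ qualifies, so $\hat z_j$ is defined. By maximality, $\Pr(Z_j>\hat z_j)\le Q(1)/A$. Thus $\Pr(Z_j\le\hat z_j)\ge1/A$, and $1-\hat z_j\le A\,\E[1-Z_j]$.

Suppose that $t$ games on $j$ at $\hat z$, with level $x=\hat z_j$ and gain $g>0$. Take $s$ from \eqref{eq:Q}. Let $H$ be the set of routes $i\ne j$ for which some $b\in\Gamma$ has $b<s$ and $b-c_{i,t}\ge g$, and let $b_i$ be the least such $b$. For $i\in H$ we have $\hat z_i\le b_i$, since $j$ has the largest gain. Equality would make $i$ a route of largest gain with a level below $x$, contrary to the tie-breaking rule. Hence $\hat z_i<b_i$, and $\Pr(Z_i\ge b_i)<Q(b_i)/A$.

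Whenever $Z_j\ge x$, the type games at $Z$ on a route $i$ of gain at least $g$. Either $Z_i\ge s$, or $i\in H$ and $Z_i\ge b_i$. In all cases,
\[
\ell_t(Z)\ \ge\ s\,\indic\{Z_j\ge x\}-\sum_{i\in H}(s-b_i)\,\indic\{Z_i\ge b_i\}.
\]
Taking expectations and using $|H|\le k-1$ and \eqref{eq:Q} gives $A\,\E\,\ell_t(Z)\ge x=\ell_t(\hat z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The ratio is $2(1+Q(1))$, so it remains to choose $Q$.

For $k=2$, let $\alpha=2+\lceil\sqrt{\ln R}\rceil$, $Q(x)=\alpha+\lfloor\log_\alpha(Rx)\rfloor$ and $s=x$. Condition \eqref{eq:Q} becomes $Q(x)-Q(b)+(b/x)Q(b)\ge1$. If $b\le x/\alpha$, then $Q(x)-Q(b)\ge1$. Otherwise $(b/x)Q(b)\ge1$. Finally, $Q(1)=O(\log R/\log\log R)$.

For $k\ge3$, let $r=k-1$ and $s_i=r^{i(i+1)/2}/R$ for $i\ge0$. For $x\in[s_i,s_{i+1})$, put $Q(x)=(i+1)r^{i+1}$ and $s=s_i$. Every $b<s$ has $Q(b)\le ir^i$, so the left side of \eqref{eq:Q} is at least $s_ir^{i+1}=s_{i+1}>x$. The index of $x=1$ satisfies $i\le\sqrt{2\log_rR}$, which gives the stated bound.
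\end{proof}

Intuitively, the algorithm opens a heavily audited decoy on weak evidence and demands stronger evidence for lighter audits. A gamer with two routes can be diverted to only one alternative, so the required evidence grows by addition. With $k-1\ge2$ alternatives it grows by multiplication. We now show that this difference belongs to the problem itself.

\section{Lower bounds with few routes}\label{sec:lower}
\textit{From examples to hardness.}
A \emph{vector solution} of an instance uses a finite set $\Gamma\subset[1/R,1]$ of rational levels and has the following parts.
\begin{itemize}
\item A unit vector $\be$ and, for each channel $j$, pairwise orthogonal vectors $(\by_{j,b})_{b\in\Gamma}$ that sum to $\be$. Some of them may be zero.
\item For each type $t$, a distribution of $Z\in\Gamma^{J_t}$ with $\Pr(Z_i=b,\,Z_j=b')=\inn{\by_{i,b}}{\by_{j,b'}}$ for all $i,j\in J_t$ and $b,b'\in\Gamma$.
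\end{itemize}
Its cost is $\sum_j\kappa_j\sum_b(1-b)\|\by_{j,b}\|^2+\sum_ta_t\E\,\ell_t(Z)$. This is the basic semidefinite relaxation of \eqref{eq:loss}.

We use Raghavendra's theorem \cite{rag} in its minimization form. Fix a finite domain and finitely many cost functions on tuples from it, with values in $[0,1]$. An instance applies these functions to tuples of variables, with nonnegative weights of sum one. Suppose that some instance has optimum at least $\beta$ and a solution of the basic semidefinite relaxation of cost at most $\beta'$. Then, for every $\varepsilon>0$, it is UG-hard to distinguish instances of optimum at most $\beta'+\varepsilon$ from those of optimum at least $\beta-\varepsilon$.

\begin{lemma}[Transfer]\label{lem:transfer}
If an instance with $k$ routes has $\OPT\ge\beta$ and a vector solution of cost at most $\beta'>0$, then approximating $\OPT$ within any factor below $\beta/\beta'$ is UG-hard with $k$ routes and the same $R$.
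\end{lemma}
\begin{proof}
Let $M$ be a common denominator of $1/R$, the break-even levels, and the levels of the vector solution. Apply Raghavendra's theorem with domain $[1/R,1]\cap M^{-1}\Z$ and cost functions $1-z$ and the $\ell_t$ of the given instance, after normalizing the weights. Each resulting instance is an audit instance with $k$ routes. (If a tuple repeats a channel, only its least break-even level matters.)

It remains to check that restricting these instances to the finite domain does not raise the optimum. Given $z$, put $z'_j=\lfloor Mz_j+U\rfloor/M$, with a single $U$ uniform on $[0,1)$. This map is monotone, fixes multiples of $1/M$, and commutes with adding them. So deterred types stay deterred, and a route of largest gain remains one. Since $\E z'_j=z_j$, we get $\E\Loss(z')\le\Loss(z)$.
\end{proof}

\textit{Three or more routes.}
Our first example is a tree of decoys, in which an open channel forces the firm to open a vertex cover among its children.

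\begin{theorem}[Trees of decoys]\label{thm:k}
Fix $k\ge3$ and $\varepsilon>0$. For all sufficiently large $R$, approximating $\OPT$ with $k$ routes within
\[
\exp\big((1-\varepsilon)\sqrt{2\ln(k-1)\ln R}\big)
\]
is UG-hard. For $k\ge4$, the same bound with $k-2$ in place of $k-1$ is NP-hard. For $k=3$, the factor $\exp(c\sqrt{\ln R})$ is NP-hard, where $c>0$ is an absolute constant.
\end{theorem}

Let $H=(V,E)$ be an $r$-uniform hypergraph, with $r=k-1$. A \emph{vector cover} of $H$ consists of a unit vector $\bx_0$, vectors $\bx_u$ with $\inn{\bx_u}{\bx_0}=\|\bx_u\|^2$ for $u\in V$, and a random \emph{nonempty} set $S_e\subseteq e$ for each edge, such that $\Pr(u,u'\in S_e)=\inn{\bx_u}{\bx_{u'}}$ for all $u,u'\in e$. Its size is $\sum_u\|\bx_u\|^2$. An ordinary vertex cover is the case of scalars $\bx_0=1$ and $\bx_u\in\{0,1\}$. The next lemma is proved in Appendix~\ref{app:cover}; for $r=2$ it is due to Kleinberg and Goemans \cite{kg}.

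\begin{lemma}[Vector covers]\label{lem:cover}
For every $r\ge2$ and $1<\alpha<r$, there are an $r$-uniform hypergraph and a rational $s>0$ such that some vector cover has size at most $s$, while every vertex cover has size at least $\alpha s$.
\end{lemma}

Given $H$, rationals $s>0$, $\alpha>1$ and $d\ge2$ with $|E|\le ds$, and a depth $L\ge1$, define
\[
P=d^L\alpha^{L(L-1)/2},\qquad \eta=\frac1{P+1},\qquad \zeta_0=1-\eta,\qquad \zeta_{i+1}=\frac{\zeta_i}{d\,\alpha^{L-1-i}},\qquad \omega_i=(\alpha s)^{-i}.
\]
Then $\zeta_L=\eta$. The \emph{tree instance} has a channel for each word $w\in V^i$, $0\le i\le L$, with break-even level $\zeta_i$ for every type that uses it. The empty word has inspection cost $1/\eta$, and the others have none. For each word $w$ of length $i<L$ and each edge $e$, there is a type of value $\omega_{i+1}/\zeta_i$ with routes $\{w\}\cup\{wu:u\in e\}$. For each word of length $L$, there is a type of value $\omega_L/\zeta_L$ with that word as its only route. This instance has $k$ routes and is admissible whenever $R>P+1$.

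\begin{lemma}[The gap of the tree]\label{lem:tree}
\textup{(i)} If every vertex cover of $H$ has size at least $\alpha s$, then $\OPT\ge1$.
\textup{(ii)} If $H$ has a vector cover of size at most $s$, there is a vector solution of cost at most $2(L+1)\alpha^{-L}$. If the cover is an ordinary one, the same bound holds for $\OPT$.
\end{lemma}
\begin{proof}
(i) We show by downward induction that if a word $w$ of length $i$ is open, then the types attached to $w$ and its descendants lose at least $\omega_i$. This is clear for $i=L$. For $i<L$, let $S$ be the set of $u$ for which $wu$ is open. Each $u\in S$ accounts for a loss of at least $\omega_{i+1}$, by induction. So does each edge disjoint from $S$, because its type games on $w$. Adding one vertex of each such edge to $S$ gives a cover, so the total is at least $\alpha s\,\omega_{i+1}=\omega_i$. Either the empty word is open and the loss is at least $\omega_0=1$, or closing it costs at least $1$.

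(ii) A word $w$ of length $i$ takes the open level $\zeta_i+\eta$ or the closed level $\zeta_i$. Let $\be=\bx_0^{\otimes L}$. Give the open level the vector
\[
\by_w=\bx_{w_1}\otimes\dots\otimes\bx_{w_i}\otimes\bx_0^{\otimes(L-i)},
\]
and give the closed level $\be-\by_w$. These are orthogonal, since $\inn{\by_w}{\be}=\|\by_w\|^2=:\pi_w$. The empty word is at level $1$ surely, so there is no inspection cost.

For the type $(w,e)$, open $w$ and all $wu$ with $u\in S_e$ with probability $\pi_w$, and otherwise close all its routes. We have $\inn{\by_w}{\by_{wu}}=\pi_w\|\bx_u\|^2$ and $\inn{\by_{wu}}{\by_{wu'}}=\pi_w\inn{\bx_u}{\bx_{u'}}$, which are the probabilities that both routes are open. The other pair probabilities follow by linearity.

Whenever $w$ is open, some child has the same gain, so the type loses at most $\zeta_{i+1}+\eta\le2\zeta_{i+1}$ per unit of value. Since $\sum_{|w|=i}\pi_w\le s^i$, the types at depth $i<L$ cost at most
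\[
s^i\cdot ds\cdot\omega_{i+1}\cdot\frac{2\zeta_{i+1}}{\zeta_i}=2\alpha^{-L}.
\]
The types at depth $L$ cost at most $2s^L\omega_L=2\alpha^{-L}$. For an ordinary cover, every $\by_w$ is $0$ or $1$, and the solution is a profile.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:k}]
For fixed $\alpha$ and $d$, the largest $L$ with $P+1<R$ is $(1-o(1))\sqrt{2\ln R/\ln\alpha}$. The gap in Lemma~\ref{lem:tree} is therefore
\begin{equation}\label{eq:treegap}
\frac{\alpha^L}{2(L+1)}=\exp\big((1-o(1))\sqrt{2\ln\alpha\ln R}\big).
\end{equation}
For UG-hardness, take $\alpha$ close to $k-1$, take $H$ from Lemma~\ref{lem:cover} with $d=\max\{2,|E|/s\}$, and apply Lemma~\ref{lem:transfer}.

For NP-hardness, we use that there is a constant $d$ for which it is NP-hard to distinguish $r$-uniform hypergraphs of maximum degree $d$ with a cover of size at most $s$ from those whose covers all have size at least $\alpha s$. This holds for $r\ge3$ and every $\alpha<r-1$ by \cite{dgkr} (see \cite[Theorem~5]{gl} and the remark after it for the degree bound). It holds for $r=2$ and some $\alpha>1$ by \cite{py,almss}. We may assume $|E|\le ds$, since otherwise there is no cover of size $s$. For fixed $R$ the tree instance has polynomial size, and \eqref{eq:treegap} applies.
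\end{proof}

In particular, when a caught gamer is merely rejected ($\lambda=1$ and $u_-=0$, so $R=\infty$), no constant ratio is possible with three routes unless $\mathrm{P}=\mathrm{NP}$.

\textit{Two routes.}
With two routes an open channel leaves no choice among decoys, so the tree is unavailable. Our second example uses the sizes of the gains instead.

\begin{theorem}[Rings of decoys]\label{thm:two}
There is a constant $c>0$ such that, for all sufficiently large $R$, approximating $\OPT$ with two routes within $c\ln R/(\ln\ln R)^2$ is UG-hard.
\end{theorem}

The numbers on a directed cycle cannot increase at every step. The following lemma, proved in Appendix~\ref{app:ring}, says that vectors can pretend to do so, with a failure probability exponentially small in the length of the cycle.

\begin{lemma}[An increasing cycle]\label{lem:ring}
Let $n\ge4$, $h=2^n$ and $q=40n$. There are a random variable $\xi\in\{1,\dots,h\}$ with $\E\xi=2$, a unit vector $\be$, and vectors $\by_{v,a}$ for $v\in\Z_q$ and $a\in\{1,\dots,h\}$, such that $\sum_a\by_{v,a}=\be$ and
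\[
\inn{\by_{v,a}}{\by_{v,a'}}=\frac{\indic\{a=a'\}}h,\qquad
\inn{\by_{v,a}}{\by_{v+1,a'}}=\frac{\Pr(a+\xi\equiv a'\bmod h)}h .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
With $n,h,q$ as in the lemma, put $L=2h$, $\rho=h(h+1)$, $\eta=1/(h\rho^L+1)$ and $\zeta_i=h\eta\rho^{L-i}$. Thus $\zeta_0=1-\eta$ and $\zeta_L=h\eta$. There are channels $(i,v)$ for $1\le i\le L$ and $v\in\Z_q$, with no inspection cost. One more channel, with inspection cost $h/\eta$, is denoted $(0,v)$ for every $v$. Write $z_{i,v}=\zeta_i+\eta x_{i,v}$. For each $v$ there are the following types.
\begin{center}
\begin{tabular}{llll}
\toprule
Type & Routes & Break-even levels & Value\\
\midrule
link, $0\le i<L$ & $(i,v)$, $(i+1,v)$ & $\zeta_i$, $\zeta_{i+1}$ & $h/\zeta_i$\\
step, $1\le i<L$ & $(i,v)$, $(i+1,v+1)$ & $\zeta_i$, $\zeta_{i+1}+\eta$ & $1/\zeta_i$\\
end & $(L,v)$ & $\zeta_L+h\eta$ & $h/\zeta_L$\\
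\bottomrule
\end{tabular}
\end{center}
The instance is admissible whenever $R\ge\rho^L+1$.

\emph{Every profile has loss at least $h$.} Suppose that $\Loss(z)<h$. Then $x_{0,v}>0$, because of the inspection cost. If $x_{i,v}>0$ and $x_{i+1,v}<x_{i,v}$, the link type games on $(i,v)$ and loses more than $h$. If $x_{L,v}>h$, the end type loses more than $h$. Hence $0<x_{1,v}\le\dots\le x_{L,v}\le h$ for every $v$, and the sums $\sigma_i=\sum_vx_{i,v}$ are nondecreasing and lie in $(0,qh]$.

For each $1\le i<L$ there are two possibilities. If $x_{i+1,v+1}\ge x_{i,v}+1$ for all $v$, then $\sigma_{i+1}\ge\sigma_i+q$; this happens for at most $h-1$ indices. Otherwise some step type games on its route $(i,v)$ and loses more than $1$. This happens for at least $(2h-1)-(h-1)=h$ indices, a contradiction.

\emph{A vector solution costs at most $12q$.} Keep channel $(0,v)$ at level $1$, so $x_{0,v}=1$. For every $i\ge1$, give the value $x_{i,v}=a$ the vector $\by_{v,a}$. By Lemma~\ref{lem:ring}, the following distributions are consistent with these vectors. Let $X$ be uniform on $\{1,\dots,h\}$ and independent of $\xi$. An end type sees $X$. A link type sees $(X,X)$, or $(1,X)$ if $i=0$. A step type sees $X$ and $X+\xi$ reduced modulo $h$ to $\{1,\dots,h\}$.

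All levels in layer $i$ are at most $2\zeta_i$. End types are deterred. For a link type the route in layer $i+1$ always has the largest gain, so it loses at most $2h/\rho$. The same is true of a step type, with loss at most $2/\rho$, unless $X+\xi>h$. That event has probability $\E\xi/h=2/h$, and the loss is then at most $2$. The total cost is at most
\[
Lq\Big(\frac{2h}\rho+\frac2\rho+\frac4h\Big)=12q .
\]

The gap is thus at least $2^n/(480n)$. For the largest $n$ with $\rho^L+1\le R$, we have $\ln R=\Theta(n2^n)$, so the gap is $\Omega(\ln R/(\ln\ln R)^2)$. Lemma~\ref{lem:transfer} completes the proof.
\end{proof}

Intuitively, each layer of decoys must offer a slightly larger gain than the layer before it, and the end types limit the total. A real profile therefore runs out of room and gives up a gamer in half of the layers. The relaxation passes the increase around the ring and rarely pays for it.

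\section{Discussion and Conclusion}\label{sec:disc}
In \cite{EF}, the hardness of the deterrence problem needs both overlapping routes and a cap on inspection. Once caught gamers count, overlapping routes suffice. The fine then has a computational role as well as a deterrent one. A large fine brings $R$ close to $1$, so that optimizing deterrence alone is nearly right. With a small fine, that approach can lose a large factor, and only a bound on the number of routes lets an efficient algorithm improve its worst-case ratio.

Several questions remain. For two routes, our bounds differ by a factor of order $\log\log R$. For $k\ge3$, they agree in the leading term of the exponent but not up to a constant factor. The algorithm of Theorem~\ref{thm:alg} is polynomial only for fixed $R$ and $k$. Our approximation results concern per-unit inspection costs; under a cap we prove only NP-hardness. Finally, like the reduction in \cite{EF}, our examples give different types different sets of routes, so they do not settle the case of a common gaming technology.

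\appendix
\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
Let $(V,E)$ be a loopless digraph on $n$ vertices. Let $f$ be the least number of arcs whose removal makes it acyclic; computing $f$ is NP-hard \cite{karp}. Fix a rational $\zeta\in(1/R,1)$, where $R=\infty$ is allowed, and put
\[
K=|E|+1,\qquad M=K(n^2+1),\qquad \beta=\frac{\zeta}{1-\zeta}\,(nM+|E|),\qquad G=\lceil\beta\rceil+n^2+1 .
\]

\emph{The instance.} Each vertex $v$ has a channel $v^+$ with inspection cost $K/\eta$ and a channel $v^-$ with none, where $\eta>0$ is chosen below. Write
\[
z_{v^+}=1-\eta(n-x_v),\qquad z_{v^-}=\zeta+\eta y_v .
\]
Thus $x_v\le n$, and $v^+$ costs $K(n-x_v)$ to inspect. For each $v$ and $0\le i\le n$, a \emph{counting type} of value $K/\zeta$ has the single route $v^-$, with break-even level $\zeta+i\eta$.

A \emph{comparison type} $C(v,u,d,w)$ has value $w/(1-\zeta)$ and routes $v^+$ and $u^-$, with break-even levels $1-\eta(n+G)$ and $\zeta+\eta(d-G)$. Its gains are $\eta(x_v+G)$ and $\eta(y_u-d+G)$. Call it \emph{violated} if $y_u<x_v+d$. We include $C(v,v,0,M)$ for each vertex $v$, and $C(v,u,1,1)$ for each arc $(v,u)$. Let $W$ be the total value of all types. Choose an inverse-polynomial $\eta$ so that $\eta(n+G)W\le\frac14$ and all break-even levels lie in $(1/R,1)$. We show that
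\begin{equation}\label{eq:fas}
\big|\OPT-(\beta+Kn^2+f)\big|\le\tfrac14 .
\end{equation}

\emph{Upper bound.} Order the vertices so that only $f$ arcs point backward, and let $x_v=y_v\in\{1,\dots,n\}$ be the position of $v$. Exactly $y_v$ counting types game on $v^-$, and exactly the backward arcs are violated. Charge $\zeta$ per unit of value for a channel $v^-$ and $1$ for a channel $v^+$. Then each vertex contributes $K(n-x_v)+Ky_v=Kn$, and the comparison types contribute at most $\beta+f$. The true levels exceed these charges by at most $\eta n$, which adds at most $\frac14$.

\emph{Lower bound.} Take any profile, and charge each gaming type $\zeta$ or $1$ in the same way. A gaming type's level exceeds its break-even level, so the true loss is at least the charged loss minus $\frac14$. Since $f<K$, it suffices to consider the following cases in turn.
\begin{itemize}
\item If some $x_v\le-G$, the inspection cost is at least $KG\ge\beta+Kn^2+K$.
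\item Otherwise every comparison type games. Together they are charged at least $\beta$ plus the sum of $w$ over the violated ones. If some $y_v<x_v$, this is at least $\beta+M=\beta+Kn^2+K$.
\item Otherwise $y_v\ge x_v$ for all $v$. At least $\min\{y_v,n+1\}$ counting types game on $v^-$, so $v$ contributes at least $K(n-x_v+\min\{y_v,n+1\})\ge Kn$. If some $y_v\ge x_v+1$, that vertex contributes at least $Kn+K$, and the total is at least $\beta+Kn^2+K$.
\item Otherwise every arc $(v,u)$ that is not violated has $x_u>y_u-1\ge x_v$. These arcs contain no cycle, so at least $f$ arcs are violated, and the total is at least $\beta+Kn^2+f$.
\end{itemize}
This proves \eqref{eq:fas}. To decide whether $f\le f_0$, take $\tau=\beta+Kn^2+f_0+\frac12$. Hence \textsc{Audit}$^{\rm cost}_\lambda$ is NP-hard.

\emph{The cap.} Use the same instance with budget $B=Kn(n-1)/2$, which the profile in the upper bound spends exactly. Every feasible profile has $\sum_ta_t\ell_t\ge\OPT-B$. So the least feasible value of $\sum_ta_t\ell_t=W-V_\lambda$ is within $\frac14$ of $\beta+Kn^2+f-B$, and \textsc{Audit}$_\lambda$ is NP-hard as well. \qed

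\section{Proof of Lemma~\ref{lem:cover}}\label{app:cover}
\emph{Graphs.} Kleinberg and Goemans \cite{kg} show that for every $\alpha<2$ there is a graph with the following property. There are unit vectors $\mathbf g_0$ and $(\mathbf g_u)_u$, with $\inn{\mathbf g_0-\mathbf g_u}{\mathbf g_0-\mathbf g_{u'}}=0$ on every edge, such that the minimum vertex cover exceeds $\alpha\sum_u(1+\inn{\mathbf g_0}{\mathbf g_u})/2$.

Put $\bx_0=\mathbf g_0$, $\bx_u=(\mathbf g_0+\mathbf g_u)/2$ and $\pi_u=\|\bx_u\|^2=\inn{\bx_u}{\bx_0}=(1+\inn{\mathbf g_0}{\mathbf g_u})/2$. On an edge $e=\{u,u'\}$ we have
\[
\inn{\bx_u}{\bx_{u'}}=\pi_u+\pi_{u'}-1=\|\bx_u+\bx_{u'}-\bx_0\|^2\ge0 .
\]
Let $S_e$ equal $\{u\}$, $\{u'\}$ and $e$ with probabilities $1-\pi_{u'}$, $1-\pi_u$ and $\pi_u+\pi_{u'}-1$. This is a vector cover of size $\sum_u\pi_u$.

\emph{Hypergraphs with $r\ge3$.} Choose a rational $\varepsilon>0$ with $1-\varepsilon\ge\alpha(1/r+\varepsilon)$, and put $\delta=\varepsilon3^{-r}$. Let $V=\Z_r^n$ for a large $n$, and let $s=(1/r+\varepsilon)|V|$. A set of $r$ words is an edge if, in all but at most $\delta n$ coordinates, one of the words has a zero.

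Let $A\subseteq V$ have density at least $\varepsilon$. By the bounded differences inequality, when $n$ is large in terms of $r$ and $\varepsilon$, more than a $1-1/r$ fraction of all words lie within Hamming distance $\delta n/r$ of $A$. By a union bound there is an $x$ such that each shift $x+i\indic$, $i\in\Z_r$, is within that distance of some $u_i\in A$. The $u_i$ are distinct, because the shifts differ in every coordinate. They form an edge, because in every coordinate one of the shifts is zero. Hence every vertex cover has size at least $(1-\varepsilon)|V|\ge\alpha s$.

Define a random set $S\subseteq V$. With probability $1-\varepsilon$, it consists of the words that vanish at a uniformly random coordinate. Otherwise it contains each word independently with probability $2/3$. Let $\bx_0=1$ and $\bx_u=\indic\{u\in S\}$, viewed as vectors in $L^2$. Then $\sum_u\|\bx_u\|^2\le s$.

Fix an edge $e$, and let $\mu(T)=\Pr(S\cap e=T)$. We have $\mu(\varnothing)\le2\delta$, while $\mu(T)\ge2^{|T|}\delta\ge2\delta$ for every nonempty $T\subseteq e$. So
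\[
\mu'(T)=\mu(T)-(-1)^{|T|}\mu(\varnothing)
\]
is nonnegative and vanishes at $\varnothing$. Since $r\ge3$, the sum of $(-1)^{|T|}$ over the sets $T\subseteq e$ containing a given set of at most two elements is zero. Thus $\mu'$ is a probability distribution with the same pair probabilities as $\mu$, and we draw $S_e$ from it. \qed

\section{Proof of Lemma~\ref{lem:ring}}\label{app:ring}
Let $\xi=1+2^s$ with probability $2^{-s}/n$ for $0\le s<n$, and let $\xi=1$ otherwise. Then $\xi\le h$, $\E\xi=2$ and $\Pr(\xi=1)\ge\frac12$. Let $\Omega$ be the set of multiples of $2\pi/h$ in $(-\pi,\pi]$, and write $\phi(\omega)=\E e^{\mathrm i\omega\xi}$.

\emph{Step 1: each $\phi(\omega)$ lies in the convex hull of the $q$-th roots of unity.} This is clear for $\omega=0$. Otherwise choose $0\le s<n$ with $2^s|\omega|\in[\pi/2,\pi]$. With $\xi'$ an independent copy of $\xi$,
\[
1-|\phi|^2=\E\big[1-\cos\omega(\xi-\xi')\big]\ \ge\ 2\Pr(\xi=1)\Pr(\xi=1+2^s)\ \ge\ \frac{|\omega|}{\pi n}.
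\]
Also $|1-\phi|\le|\omega|\,\E\xi=2|\omega|$. Write $\phi=1-de^{\mathrm i\psi}$ with $d>0$, and put $K=2\pi n$. The two bounds give $1-|\phi|^2=d(2\cos\psi-d)\ge d/K$, so $2\cos\psi-d\ge1/K$.

Let $d'=\max\{d,1/(2K)\}$ and $\phi'=1-d'e^{\mathrm i\psi}$. Since $q\ge4\pi^2n$,
\[
1-|\phi'|^2=d'(2\cos\psi-d')\ \ge\ \frac1{4K^2}\ \ge\ \sin^2\frac\pi q .
\]
So $\phi'$ lies in the disc of radius $\cos(\pi/q)$, which is inscribed in the regular $q$-gon. As $\phi$ lies on the segment from $1$ to $\phi'$, it lies in the $q$-gon.

\emph{Step 2: the vectors.} By Step 1, for each $\omega\in\Omega$ there is a random $q$-th root of unity $W_\omega$ with $\E W_\omega=\phi(\omega)$, and $W_0=1$. Consider families $F=(F_\omega)_{\omega\in\Omega}$ of complex random variables, with the real inner product $\inn FG=\mathrm{Re}\sum_\omega\E[\overline{F_\omega}G_\omega]$. Define
\[
\by_{v,a}=\frac1h\big(e^{-\mathrm i\omega a}\,W_\omega^{\,v}\big)_{\omega\in\Omega},
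\]
which is well defined for $v\in\Z_q$. The sum over $a$ is the unit vector $\be$ that equals $1$ at $\omega=0$ and $0$ elsewhere. By Fourier inversion on $\Z_h$,
\begin{align*}
\inn{\by_{v,a}}{\by_{v,a'}}&=\frac1{h^2}\sum_\omega e^{-\mathrm i\omega(a'-a)}=\frac{\indic\{a=a'\}}h,\\
\inn{\by_{v,a}}{\by_{v+1,a'}}&=\frac1{h^2}\sum_\omega e^{-\mathrm i\omega(a'-a)}\phi(\omega)=\frac{\Pr(a+\xi\equiv a'\bmod h)}h .
\end{align*}
These are the required identities. \qed

\end{document}
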